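\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\sdp}{\mathrm{sdp}}
\newcommand{\none}{\textup{\texttt{none}}}
\newcommand{\Dir}{\textup{\texttt{Direction}}}

\title{A Short Proof of the Linear-Memory Approximation Guarantees\\
for \textsc{Max-k-Cut} and Correlation Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shinde, Narayanan and Saunderson showed that the classical semidefinite
programming guarantees for \textsc{Max-k-Cut} and \textsc{Max-Agree} can be
reached, up to a factor $1-\mathcal O(\epsilon)$, in $\mathcal O(n+m)$ memory on
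graphs with $n$ vertices and $m$ edges. We give a short, self-contained proof of
both results. It rests on Gram--Schmidt orthogonalization, the expansion of a
square, and the Cauchy--Schwarz inequality. It needs no penalty function,
duality, eigenvector error bound or feasibility repair. The running time improves
to $\mathcal O(n^2m/\epsilon^2)$, and the bounds hold uniformly in $k$.
\end{abstract}

\section{Introduction}

The standard approximation algorithms for graph partitioning solve a semidefinite
program (SDP) in an $n\times n$ matrix $X$, and then look at $X$ only through a
few samples from $\mathcal N(0,X)$. On a sparse graph, the matrix is far larger
than the input or the samples. Shinde, Narayanan and Saunderson~\cite{SNS} proved
that for \textsc{Max-k-Cut} and \textsc{Max-Agree}, good samples can be produced
in memory linear in the input and independent of the accuracy. This paper gives a
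simpler proof of their result.

Throughout, $G=(V,E)$ has $n$ vertices, $m$ edges and, as in the analysis
of~\cite{SNS}, nonnegative edge weights $w_e$.

\subsection{\textsc{Max-k-Cut}}
Given $k\ge2$, the task is to split $V$ into at most $k$ parts so as to maximize
the weight \texttt{CUT} of the edges joining different parts. Call the optimum
$\opt_k^G$. The FJ rounding scheme of Frieze and Jerrum~\cite{FJ} takes
independent samples $z_1,\dots,z_k\sim\mathcal N(0,X)$ and puts vertex $i$ in the
part $a$ for which $[z_a]_i$ is largest. Let $p(\rho)$ be the probability that it
separates two vertices whose coordinates have correlation $\rho$. The
Frieze--Jerrum ratio is
\begin{equation}\label{eq:alpha}
\alpha_k=\inf_{-1/(k-1)\le\rho<1}\ \frac{k\,p(\rho)}{(k-1)(1-\rho)}.
\end{equation}

\subsection{Correlation clustering}
In \textsc{Max-Agree}, $E$ is the disjoint union of $E^+$ and $E^-$. A partition
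of $V$ \emph{satisfies} an edge of $E^+$ if it keeps the endpoints together, and
an edge of $E^-$ if it separates them. The task is to maximize the weight
$\mathcal C$ of the satisfied edges. Call the optimum $\opt_{CC}^G$. The CGW
rounding scheme of Charikar, Guruswami and Wirth~\cite{CGW} takes two or three
independent samples and groups the vertices by their sign patterns. We use two
samples with probability $0.872$ and three with probability $0.128$.

\subsection{Contributions}

\textbf{The guarantees.} We prove the following two statements. All implied
constants are absolute.

\begin{prop}\label{prop:cut}
For $k\ge2$ and $\epsilon\in(0,1/3)$, the method of Section~\ref{sec:cut} finds a
$k$-cut with
$\mathbb E[\textup{\texttt{CUT}}]\ge\alpha_k(1-3\epsilon)\opt_k^G$, in
$\mathcal O(n^2m/\epsilon^2)$ time and $\mathcal O(n+m)$ memory.
\end{prop}

\begin{prop}\label{prop:cc}
For $\epsilon\in(0,1/3)$, the method of Section~\ref{sec:cc} finds a clustering
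with $\mathbb E[\mathcal C]\ge0.766(1-3\epsilon)\opt_{CC}^G$, in
$\mathcal O(n^2m/\epsilon^2)$ time and $\mathcal O(n+m)$ memory.
\end{prop}

These imply the main results of~\cite[Propositions~1.1 and~1.2]{SNS}, where the
factors are $1-5\epsilon$ and $1-7\epsilon$ and the time is
$\mathcal O(n^{2.5}m^{1.25}\epsilon^{-2.5}\log(n/\epsilon)\log m)$. The method
of~\cite{SNS} stores $k$ vectors of length $n$, so its memory bound treats $k$ as
a constant. Proposition~\ref{prop:cut} does not need this assumption.

\medskip\noindent\textbf{The simplification.} Each of the three main stages of the
proof in~\cite{SNS} is replaced by one elementary lemma.
\begin{enumerate}
\item That proof puts the constraints into a log-sum-exp penalty. It then needs
the convergence theorem for inexact Frank--Wolfe, a curvature bound, strong
duality, and a bound on an optimal dual solution for each problem. We keep a
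running total of the constraint violations and expand its squared norm
(Lemma~\ref{lem:main}).
\item It computes approximate extreme eigenvectors, using the randomized Lanczos
bounds of~\cite{KW}, estimates of gradient norms, and a union bound. We need only
some $x\ne0$ with $x^TAx\le0$. Gram--Schmidt finds one with probability one
whenever one exists, and its analysis involves no estimates
(Lemma~\ref{lem:dir}).
\item It runs a second algorithm to make the covariance feasible. We round the
samples as they are (Lemma~\ref{lem:round}).
\end{enumerate}
What makes these steps fit together is a degree-weighted norm on the violations.
It controls the loss in rounding, and it becomes small after only
$\mathcal O(n/\epsilon^2)$ iterations. This leaves enough time to run
Gram--Schmidt to completion in every iteration.

\subsection{Literature review}

The closest work is~\cite{SNS}, and we know of no other proof of its results. We
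keep two of its ideas: constraints on off-diagonal entries are needed only on
edges, and a sum of rank-one matrices can be replaced by a Gaussian sample. The
second idea comes from~\cite{SNS0}, which builds on the sketching method
of~\cite{YUTC}.

\paragraph{SDP solvers.} Rank-one updates are used by Klein and Lu~\cite{KL} and
Hazan~\cite{Hazan}. Kalantari's triangle algorithm~\cite{Kal} for SDP feasibility
asks, as we do, for a vector satisfying one quadratic inequality instead of an
eigenvector. Our squared-norm argument is Blackwell's approachability
argument~\cite{Bla}. We use it in the clipped form known as
regret-matching$^+$~\cite{TBJB}, a variant of the rule of Hart and
Mas-Colell~\cite{HM}. Lemma~\ref{lem:dir} is the classical finite termination of
conjugate directions~\cite{HS}; see~\cite[Appendix~B]{ROW} for its use in finding
nonpositive curvature. We claim no novelty for these tools, and we prove the
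forms that we need. Our contribution is the way they are combined.

\paragraph{\textsc{Max-k-Cut} and correlation clustering.} Tolerating small
constraint violations, in a weighted average sense, is familiar from work on
constraint satisfaction~\cite{RS,Ste}. Ahn et al.~\cite{Ahn} obtain the ratio
$0.766(1-\epsilon)$ for \textsc{Max-Agree} in a stream, with memory that depends
on $\epsilon$. Garc\'ia-Soriano and Miyauchi~\cite{GM} recently improved the
rounding ratio for \textsc{Max-Agree} to $0.7818$; see Section~\ref{sec:disc}.

\subsection{Outline}
Section~\ref{sec:method} gives one algorithm for a relaxation that covers both
problems. Sections~\ref{sec:cut} and~\ref{sec:cc} deduce the two propositions.
Section~\ref{sec:sparse}, which they do not depend on, recovers the streaming
consequence of~\cite{SNS}. The lemmas are proved in Appendix~\ref{app}.

\paragraph{Notations.} We write $\langle A,X\rangle=\mathrm{Tr}(A^TX)$, $u_+$ for
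the entrywise positive part of $u$, and $X_e=X_{ij}$ for an edge $e=ij$. We
discard isolated vertices, so that $n\le2m$, and scale the weights so that
$\sum_ew_e=1$. A uniformly random bipartition then shows that both optima are at
least $1/2$. As in~\cite{SNS}, time counts exact operations on real numbers and
Gaussian draws, and memory counts stored numbers. Events of probability zero are
ignored.

\section{Gaussian Sampling-based Regret Matching}\label{sec:method}

Suppose that each edge $e$ has an affine function $\ell_e:\mathbb R\to\mathbb R$
with $\ell_e(0)\in[0,1]$ and slope $\ell_e'\in[-1,1]$. Consider
\begin{equation}\label{eq:rel}\tag{Rel}
\sdp=\max_{X\succeq0}\ \sum_{e}w_e\ell_e(X_e)\quad\text{subject to}\quad
\begin{cases}X_{ii}=1&i\in V,\\ \ell_e(X_e)\le1&e\in E.\end{cases}
\end{equation}
Clearly $\sdp\le1$. We assume that $\sdp\ge1/2$, which holds in both
applications.

\paragraph{Measuring violations.} For a target value $\gamma\in[0,1]$, let
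$v_\gamma(X)$ be the vector with one entry for each vertex, one for each edge,
and one for the objective:
\[
[v_\gamma(X)]_i=X_{ii}-1,\qquad
[v_\gamma(X)]_e=\ell_e(X_e)-1,\qquad
[v_\gamma(X)]_0=\gamma-\sum_ew_e\ell_e(X_e).
\]
The edge entries already have weights. Give the others the weights
\[
w_i=\frac1n+\sum_{e\ni i}w_e,\qquad w_0=1.
\]
The vertex weights sum to $3$, and all the weights sum to $5$. Put
$\langle u,u'\rangle_w=\sum_aw_au_au'_a$, summed over all entries, and let
$\|\cdot\|_w$ be the corresponding norm. We work in the convex set
\[
\mathcal S=\Big\{X\succeq0:\ \sum_{i\in V}w_iX_{ii}=3\Big\},
\]
which contains every feasible point of~\eqref{eq:rel}. For a vector $r$, put
$c=\langle r,v_\gamma(0)\rangle_w$ and define the symmetric matrix $A_{r,\gamma}$
by
\[
x^TA_{r,\gamma}x=\sum_{i\in V}w_i\Big(r_i+\frac c3\Big)x_i^2
+\sum_{e=ij}w_e\ell_e'\,(r_e-r_0)\,x_ix_j.
\]
It has $\mathcal O(m)$ nonzero entries, takes $\mathcal O(m)$ time to form, and
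is chosen so that
\begin{equation}\label{eq:A}
\langle A_{r,\gamma},X\rangle=\langle r,v_\gamma(X)\rangle_w
\qquad\text{for all }X\in\mathcal S.
\end{equation}

\paragraph{Finding a direction.} The subroutine $\Dir(A)$ draws a fresh
$d_1\sim\mathcal N(0,I)$ and does the following for $j=1,2,\dots$. If $d_j=0$, it
returns \none. Otherwise, if $d_j^TAd_j\le0$, it returns $d_j$. Otherwise it
continues with
\begin{equation}\label{eq:rec}
d_{j+1}=Ad_j-\sum_{i=\max\{1,j-1\}}^{j}\frac{(Ad_j)^TAd_i}{d_i^TAd_i}\,d_i.
\end{equation}
Only the last two vectors are kept. For $A=A_{r,\gamma}$, a step therefore takes
$\mathcal O(m)$ time and memory.

\begin{lemma}\label{lem:dir}
For a symmetric $n\times n$ matrix $A$, $\Dir(A)$ stops at some $j\le n+1$. If
$A$ is not positive definite, then with probability one it returns a vector
$x\ne0$ with $x^TAx\le0$.
\end{lemma}

\paragraph{The algorithm.} Algorithm~\ref{alg} accumulates violations in a vector
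$r$. Each iteration picks a rank-one matrix whose violation vector has
nonpositive inner product with $r$, lowering the target if there is none. The
average $\widehat X=\frac1T\sum_{t=1}^Tx_tx_t^T$ is never formed, and each $x_t$
is discarded after its iteration.

\begin{algorithm}[ht]
\caption{Regret matching with Gaussian sampling}\label{alg}
\DontPrintSemicolon
\KwIn{Data of~\eqref{eq:rel}, $\epsilon\in(0,1/3)$, a number of samples $s$, a
nonempty set $U\subseteq V$}
\KwOut{$z_1,\dots,z_s\in\mathbb R^U$}
$r\leftarrow0$, \ $\gamma\leftarrow1$, \ $z_1,\dots,z_s\leftarrow0$, \
$T\leftarrow\lceil(28/\epsilon)^2n\rceil$\;
\For{$t=1,\dots,T$}{
\lWhile{$\Dir(A_{r,\gamma})$ returns \none}{$\gamma\leftarrow(1-\epsilon)\gamma$}
Let $x_t$ be the returned vector, scaled so that $x_tx_t^T\in\mathcal S$\;
$r\leftarrow\big(r+v_\gamma(x_tx_t^T)\big)_+$\;
$z_a\leftarrow z_a+\zeta_{t,a}\,x_t|_U/\sqrt T$ for $a=1,\dots,s$, with fresh
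$\zeta_{t,a}\sim\mathcal N(0,1)$\;
}
\end{algorithm}

The vectors $x_t$ do not depend on the $\zeta_{t,a}$. Hence, given
$x_1,\dots,x_T$, the outputs are the restrictions to $U$ of $s$ independent
samples from $\mathcal N(0,\widehat X)$.

\begin{lemma}\label{lem:main}
If $s|U|=\mathcal O(m)$, Algorithm~\ref{alg} takes $\mathcal O(n^2m/\epsilon^2)$
time and $\mathcal O(n+m)$ memory. The matrix $\widehat X$ lies in $\mathcal S$
and has positive diagonal. The final target $\gamma$ satisfies
\[
\gamma\ge(1-\epsilon)\,\sdp\qquad\text{and}\qquad
\|v_\gamma(\widehat X)_+\|_w\le\epsilon/4.
\]
\end{lemma}

\paragraph{Rounding without feasibility.} Both rounding schemes are unaffected by
positive rescaling of a coordinate. They depend on $X$ only through its
correlations, which on an edge $e=ij$ we denote by
$\rho_e(X)=X_{ij}/\sqrt{X_{ii}X_{jj}}$.

\begin{lemma}\label{lem:round}
If $X\in\mathcal S$ has positive diagonal, then
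\[
\sum_ew_e\min\{1,\ell_e(\rho_e(X))\}\ge\gamma-4\|v_\gamma(X)_+\|_w.
\]
\end{lemma}

Since $\sdp\ge1/2$, Lemmas~\ref{lem:main} and~\ref{lem:round} give
\begin{equation}\label{eq:key}
\sum_ew_e\min\{1,\ell_e(\rho_e(\widehat X))\}
\ \ge\ (1-\epsilon)\,\sdp-\epsilon\ \ge\ (1-3\epsilon)\,\sdp.
\end{equation}

\section{Application to \textsc{Max-k-Cut}}\label{sec:cut}

Take $\ell_e(\rho)=\frac{k-1}{k}(1-\rho)$. Map the parts of an optimal cut to the
unit vectors of a regular simplex, with pairwise inner products $-1/(k-1)$. The
resulting Gram matrix is feasible for~\eqref{eq:rel} and shows that
$\sdp\ge\opt_k^G\ge1/2$.

\begin{lemma}\label{lem:FJ}
For every $\rho\in[-1,1]$, we have $p(\rho)\ge\alpha_k\min\{1,\ell_e(\rho)\}$.
\end{lemma}

\paragraph{Generating a $k$-cut.} By Lemma~\ref{lem:FJ} and~\eqref{eq:key}, FJ
rounding of $k$ full samples from $\mathcal N(0,\widehat X)$ has expected value at
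least $\alpha_k(1-3\epsilon)\opt_k^G$. For fixed $k$, it therefore suffices to run
Algorithm~\ref{alg} with $s=k$ and $U=V$.

For bounds uniform in $k$, we use the usual greedy step from graph coloring. Let
$U$ be the set of vertices incident to at least $k$ edges, so that $k|U|\le2m$.
If $U$ is nonempty, run Algorithm~\ref{alg} with $s=k$ and apply FJ rounding on
$U$. Then put each remaining vertex, in turn, in the first part that contains
none of its neighbors. Such a part exists because the vertex has fewer than $k$
neighbors, and this step takes $\mathcal O(m)$ time in total. Edges inside $U$
are treated exactly as in the full rounding, and every other edge is cut. This
proves Proposition~\ref{prop:cut}.

\section{Application to \textsc{Max-Agree}}\label{sec:cc}

Take $\ell_e(\rho)=\rho$ on $E^+$ and $\ell_e(\rho)=1-\rho$ on $E^-$. Mapping the
clusters of an optimal clustering to orthonormal vectors shows that
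$\sdp\ge\opt_{CC}^G\ge1/2$. The next lemma is the edge-by-edge estimate
behind~\cite{CGW}, with negative correlations allowed.

\begin{lemma}\label{lem:CGW}
CGW rounding satisfies an edge $e$ of correlation $\rho\in[-1,1]$ with
probability at least $0.766\min\{1,\ell_e(\rho)\}$.
\end{lemma}

\paragraph{Generating a clustering.} Run Algorithm~\ref{alg} with $s=3$ and
$U=V$, and apply CGW rounding. Lemma~\ref{lem:CGW} and~\eqref{eq:key} give
$\mathbb E[\mathcal C]\ge0.766(1-3\epsilon)\opt_{CC}^G$. This proves
Proposition~\ref{prop:cc}.

\section{Sparsifying a Streamed Graph}\label{sec:sparse}

Following~\cite{SNS}, we can sparsify a dense graph whose edges arrive in a
stream. We use the following result of Kyng et al.~\cite[Theorem~1.1]{KPPS}, in
which $L$ denotes the Laplacian. For $\sigma\in(0,1)$, one pass,
$\mathcal O(m\log^2n)$ time and $\mathcal O(n\log n/\sigma^2)$ memory suffice to
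find a reweighted subgraph $\widetilde G$ such that
$(1-\sigma)L_G\preceq L_{\widetilde G}\preceq(1+\sigma)L_G$ with probability at
least $1-n^{-3}$.

\begin{lemma}\label{lem:sparse}
For $\tau\in(0,1)$, Propositions~\ref{prop:cut} and~\ref{prop:cc} hold in one
pass over the edges, with memory $\mathcal O(n\log n/\tau^2)$ and with
$1-3\epsilon-\tau$ in place of $1-3\epsilon$.
\end{lemma}

This implies the streaming bounds of~\cite[Lemma~5.3]{SNS}.

\section{Discussion}\label{sec:disc}

The rounding scheme enters the proof only through an inequality for a single
edge, so a better scheme can be substituted directly. For example, the proof
of~\cite[Theorem~4.5]{GM} shows that a mixture of FJ roundings with four and five
samples satisfies each \textsc{Max-Agree} edge with probability at least
$0.7818\,\ell_e(\rho)$ for $\rho\in[0,1]$. The monotonicity shown in
Appendix~\ref{app:FJ} covers $\rho<0$. With their estimate,
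Proposition~\ref{prop:cc} therefore holds with $0.7818$ in place of $0.766$.

Our bounds, like those of~\cite{SNS}, concern exact arithmetic.
Lemma~\ref{lem:dir} relies on exact orthogonality, and we make no claim about the
behavior of Algorithm~\ref{alg} in floating point.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:dir}}
\begin{proof}
Write $(x,y)=x^TAy$, so that $(Ax,y)=(x,Ay)$. We claim that the $d_j$ are
pairwise orthogonal for this form. Suppose that $d_1,\dots,d_j$ are. The
coefficients in~\eqref{eq:rec} make $d_{j+1}$ orthogonal to $d_{j-1}$ and $d_j$.
For $i<j-1$, the recurrence gives $Ad_i\in\mathrm{span}(d_1,\dots,d_{i+1})$, so
$(d_{j+1},d_i)=(Ad_j,d_i)=(d_j,Ad_i)=0$. This proves the claim.

The subroutine continues past $d_i$ only if $(d_i,d_i)>0$. By orthogonality, such
vectors are linearly independent and $A$ is positive definite on their span. In
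particular there are at most $n$ of them.

If the answer is \none, then $d_j=0$, so $\mathrm{span}(d_1,\dots,d_{j-1})$ is
also $A$-invariant. Hence $d_1$ lies in the span of the eigenvectors of $A$ with
positive eigenvalues. Unless $A$ is positive definite, this is a proper subspace,
and it contains $d_1$ with probability zero.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:main}}
\begin{proof}
By convexity, $\widehat X\in\mathcal S$. In the first iteration $A_{r,\gamma}=0$,
so $x_1$ is a rescaled Gaussian vector and has no zero entry. Thus $\widehat X$
has positive diagonal.

\medskip\noindent\textbf{Bound on the target and the cost.} Let $X^\star$ be
optimal for~\eqref{eq:rel}. If $\gamma\le\sdp$, then $v_\gamma(X^\star)\le0$.
Since $r\ge0$, \eqref{eq:A} gives $\langle A_{r,\gamma},X^\star\rangle\le0$, so
$A_{r,\gamma}$ is not positive definite. By Lemma~\ref{lem:dir}, the target is
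therefore lowered only when $\gamma>\sdp\ge1/2$. So $\gamma\ge(1-\epsilon)\sdp$
throughout, and it is lowered $\mathcal O(1/\epsilon)$ times. In total there are
$\mathcal O(n/\epsilon^2)$ calls to \Dir, each taking $\mathcal O(nm)$ time. The
rest of an iteration takes $\mathcal O(m)$ time, and only $\mathcal O(m)$ numbers
are stored at any point.

\medskip\noindent\textbf{Bound on one violation vector.} If $xx^T\in\mathcal S$,
then $x_i^2\le3/w_i\le3n$, so $\sum_iw_ix_i^4\le9n$. By Cauchy--Schwarz and
$2x_i^2x_j^2\le x_i^4+x_j^4$,
\[
\|v_\gamma(xx^T)-v_\gamma(0)\|_w^2
\le\sum_iw_ix_i^4+\sum_{e=ij}w_ex_i^2x_j^2+\Big(\sum_{e=ij}w_e|x_ix_j|\Big)^2
\le2\sum_iw_ix_i^4\le18n.
\]
The entries of $v_\gamma(0)$ lie in $[-1,1]$. Hence
$\|v_\gamma(xx^T)\|_w\le\sqrt5+\sqrt{18n}\le7\sqrt n$.

\medskip\noindent\textbf{Bound on the average violation.} Let $v^{(t)}$ be the
vector added to $r$ in iteration $t$. By~\eqref{eq:A},
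$\langle r,v^{(t)}\rangle_w=x_t^TA_{r,\gamma}x_t\le0$ just before this update, so
\[
\|(r+v^{(t)})_+\|_w^2\le\|r\|_w^2+2\langle r,v^{(t)}\rangle_w+\|v^{(t)}\|_w^2
\le\|r\|_w^2+49n.
\]
Thus the final $r$ has norm at most $7\sqrt{nT}$. Taking positive parts never
decreases an entry, the target never increases, and $v_\gamma$ is affine. So the
final $r$ and $\gamma$ satisfy $r\ge\sum_tv^{(t)}\ge T\,v_\gamma(\widehat X)$
entrywise. Therefore
$\|v_\gamma(\widehat X)_+\|_w\le7\sqrt{n/T}\le\epsilon/4$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:round}}
\begin{proof}
Write $u=v_\gamma(X)_+$ and $\rho_e=\rho_e(X)$. For $e=ij$ we have
$|\rho_e|\le1$, and $\sqrt{X_{ii}X_{jj}}$ lies between $X_{ii}$ and $X_{jj}$.
Hence
\[
|\rho_e-X_e|=|\rho_e|\,\big|1-\sqrt{X_{ii}X_{jj}}\big|\le|X_{ii}-1|+|X_{jj}-1|.
\]
Since $\sum_iw_i(X_{ii}-1)=0$, summing over the edges gives
\[
\sum_ew_e|\rho_e-X_e|\le\sum_iw_i|X_{ii}-1|=2\sum_iw_iu_i.
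\]
The function $\min\{1,\ell_e(\cdot)\}$ is $1$-Lipschitz and equals
$\ell_e(X_e)-u_e$ at $X_e$. Also $\sum_ew_e\ell_e(X_e)\ge\gamma-u_0$. Therefore
\[
\sum_ew_e\min\{1,\ell_e(\rho_e)\}\ge\gamma-u_0-\sum_ew_eu_e-2\sum_iw_iu_i
\ge\gamma-\sqrt{1+1+4\cdot3}\;\|u\|_w
\]
by Cauchy--Schwarz, and $\sqrt{14}<4$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:FJ}}\label{app:FJ}
\begin{proof}
For $\rho\ge-1/(k-1)$ the claim follows from the definition~\eqref{eq:alpha}. In
particular $p(-1/(k-1))\ge\alpha_k$, so it suffices to show that $p$ is
nonincreasing. This is a standard consequence of Slepian's inequality, but it can
be seen directly.

We have $p(-1)=1$ and $p(1)=0$. For $|\rho|<1$, put
$\lambda=\rho/\sqrt{1-\rho^2}$, which increases with $\rho$. Up to positive
scaling, the sample values at the two vertices are distributed as $g$ and
$\lambda g+g'$, with $g,g'\sim\mathcal N(0,I_k)$ independent. If one index
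maximizes both vectors, it still does so after a positive multiple of $g$ is
added to the second. So the event that the vertices share a part grows with
$\lambda$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:CGW}}
\begin{proof}
Write $\rho=\cos\theta$ with $\theta\in[0,\pi]$. By rotational symmetry, one
sample gives the endpoints the same sign with probability
$1-\theta/\pi$~\cite{GW}. So they share a cluster with probability
\[
q(\theta)=0.872(1-\theta/\pi)^2+0.128(1-\theta/\pi)^3.
\]
If $\theta>\pi/2$, the claim is trivial on $E^+$, and on $E^-$ it follows from
$q(\theta)\le q(\pi/2)=0.234$.

On $[0,\pi/2]$, the claims for $E^+$ and $E^-$ say that the convex function
$h(\theta)=q(\theta)-0.766\cos\theta$ satisfies $0\le h\le0.234$. The upper bound
holds because $h(0)=h(\pi/2)=0.234$. For the lower bound, $h(0.715)>0.0008$ and
$|h'(0.715)|<0.0005$. The tangent at $0.715$ is thus positive on the whole
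interval, and $h$ lies above it.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sparse}}
\begin{proof}
Regard \textsc{Max-k-Cut} as having $E^-=E$. Let $\opt$ be the optimum and
$\alpha$ the ratio for the problem at hand. Both lie in $[1/2,1]$, since
$\alpha_k>1-1/k$~\cite{FJ}.

If $\tau\le n^{-1/2}$, store the whole graph. Otherwise, sparsify $(V,E^+)$ and
$(V,E^-)$ with $\sigma=\tau/32$, and run our method on the result.
Sparsification fails with probability at most $2n^{-3}\le\tau/2$.

The weight cut by a partition is $\frac12\sum_P\mathbf 1_P^TL\mathbf 1_P$, summed
over its parts $P$. On success it is preserved within a factor $1\pm\sigma$ in
each of the two graphs. So is the total weight, which is the weight cut by the
partition into singletons. The objective value of every partition therefore
changes by at most $2\sigma$. Hence, on success, the expected value of the output
in $G$ is at least
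\[
\alpha(1-3\epsilon)(\opt-2\sigma)-2\sigma\ge\alpha(1-3\epsilon)\opt-4\sigma
\ge\alpha(1-3\epsilon-\tau/2)\opt.
\]
Values are nonnegative, so the failure event lowers this bound by at most
$\alpha(\tau/2)\opt$.
\end{proof}

\end{document}
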